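\documentclass[12pt]{article}
\usepackage{a4,amsmath,amsfonts,amssymb}
\newenvironment{proof}{\noindent{\bf Proof\ }}{\hfill$\Box$\par\medskip}
\newcommand{\ep}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\re}{\mathbb R}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\mb}{\bar\mu}
\newcommand{\Ot}{\widetilde O}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{condition}{Condition}

\begin{document}
\title{The best possible rate\\ in ``Poincar\'e's Observation''}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Any $k$ coordinates of a uniform point on the sphere of radius $\sqrt n$ in $\re^n$ are within order $k/n$ of a standard normal vector in total variation. We ask how much closer all sets of $k$ coordinates can be brought by choosing another distribution on the same sphere. For large $n$ and $2\le k\le n$, the least possible distance is of order $(k/n)\min(1,\sqrt k/\log n)$. We find its exact asymptotics for $2\le k\ll\log^2n$ and for $\log^2n\ll k\ll n$, in the second case through a variational formula. The uniform distribution is not asymptotically optimal along any sequence $2\le k=o(n)$. In relative entropy, by contrast, it has the best order for all $2\le k\le n/2$. The results extend to surfaces of constant additive energy, provided that the non-negative energy of one Gibbs particle has an exponential tail and a density in some $L^r$, $r>1$.
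\end{abstract}

\section{Notation and Statements}

Diaconis and Freedman \cite{df87} bound the distance between $k$ coordinates of a uniform point on a sphere and $k$ independent normals. Johnson \cite{johnson} replaces the sphere by a surface of constant energy and allows an arbitrary density on it. In his bound, any departure from the microcanonical density appears as a penalty, and his converse concerns the microcanonical density alone. This leaves open whether such a departure could help. In this paper we determine how close to independent Gibbs variables the coordinates of a point on the surface can be made.

Let $f$ be continuous and strictly increasing on $[0,\infty)$, with $f(0)=0$. We take $f$ to be either even, or infinite on the negative axis. Fix $c>0$ with $Z_c=\int e^{-cf}<\infty$, and write $g_{k,c}$ for the Gibbs distribution on $\re^k$, with density $Z_c^{-k}\exp(-c\sum f(x_i))$. Let $\mu$ be the law of $Y=f(X)$ when $X$ has law $g_{1,c}$. Our assumption, which we discuss in Section \ref{sec:class}, is the following.

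\begin{condition}\label{cond}
The law $\mu$ has a density in $L^r$ for some $1<r\le2$, and $\log\mu(y,\infty)\sim-cy$ as $y\to\infty$.
\end{condition}

Write $t$ and $\sigma^2$ for the mean and variance of $\mu$. For independent copies $Y_i$ of $Y$, put
$$m_j=\ep|Y_1+\dots+Y_j-jt|.$$
The surface is ${\mathcal S}_n(t)=\{\mathbf x\in\re^n:\sum f(x_i)=nt\}$, and the microcanonical measure $h$ is $g_{n,c}$ conditioned to lie on it. For a measure $P$ on $\re^n$, let $P_A$ be its marginal on the coordinates in $A$, and $P_k$ its marginal on the first $k$. We write $\|\cdot\|$ for the total variation norm, normalised to be the $L^1$ norm of a density, and $D$ for relative entropy. Throughout, $N$ is a standard normal variable.

\begin{example}
If $f(x)=x^2$ and $c=1/2$, then $g_{k,c}$ is standard normal, $t=1$, and $h$ is uniform on the sphere of radius $\sqrt n$. If $f(x)=x$ on the half-line and $c=1$, the Gibbs variables are exponential and $h$ is uniform on a simplex. Condition \ref{cond} holds in both cases.
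\end{example}

For conditioned product measures the sharp answer is known. Under regularity conditions, Diaconis and Freedman \cite{df88} prove that if $k\to\infty$ and $k=o(n)$, then
\begin{equation}\label{eq:df}
\|h_k-g_{k,c}\|\sim\gamma\,\frac kn,\qquad\gamma=\frac12\ep|1-N^2|=\sqrt{\frac2{\pi e}}.
\end{equation}
We shall optimise over the measure. A single fixed set of $k=o(n)$ coordinates is easily dealt with, by letting the others absorb its fluctuations, so we require all sets of $k$ coordinates to be close at once.

\begin{definition}
Let
$$\Delta(n,k)=\inf_P\ \max_{|A|=k}\|P_A-g_{k,c}\|,$$
where $P$ ranges over all probability measures on ${\mathcal S}_n(t)$.
\end{definition}

Our main result gives the order of $\Delta$, which changes at $k=\log^2n$.

\begin{theorem}\label{thm:order}
Under Condition \ref{cond} there are positive constants $C_1,C_2,n_0$, depending only on $\mu$, such that for $n\ge n_0$ and $2\le k\le n$,
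$$C_1\,\frac kn\min\left(1,\frac{\sqrt k}{\log n}\right)\le\Delta(n,k)\le C_2\,\frac kn\min\left(1,\frac{\sqrt k}{\log n}\right).$$
\end{theorem}

We can identify the constant on both sides of this transition. For a finitely supported measure $\nu\ge0$ on $(0,\infty)$, define
$$F_\nu(x)=\frac{1-x^2}2+\int\left(e^{-sx-s^2/2}-1\right)\nu(ds),\qquad\kappa=\inf_\nu\ep|F_\nu(N)|.$$

\begin{theorem}\label{thm:sharp}
Assume Condition \ref{cond}, and let $n\to\infty$.
\begin{enumerate}
\item If $2\le k=o(\log^2n)$, then $\displaystyle\Delta(n,k)\sim\frac{c\,k\,m_{k-1}}{n\log n}$.
\item If $k/\log^2n\to\infty$ and $k=o(n)$, then $\displaystyle\Delta(n,k)\sim\kappa\,\frac kn$.
\end{enumerate}
The universal constant $\kappa$ satisfies $\gamma/2\le\kappa<\gamma$.
\end{theorem}

For example, the best distance for pairs of coordinates on the sphere is asymptotic to $\sqrt{8/(\pi e)}\,/(n\log n)$, whereas the uniform distribution gives order $1/n$. When $k$ is comparable to $\log^2n$ or to $n$ we obtain only the order of $\Delta$, and we have no closed form for $\kappa$.

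\begin{corollary}
Assume Condition \ref{cond}, and let $2\le k=k(n)\le n$. Then $\Delta(n,k)\to0$ if and only if $k=o(n)$, and in that case
$$\limsup_{n\to\infty}\frac{\Delta(n,k)}{\|h_k-g_{k,c}\|}\le\frac\kappa\gamma<1.$$
\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{thm:order}. For the second, we may suppose that $k$ is fixed or tends to infinity. If $k$ is fixed then $n\Delta\to0$, while $n\|h_k-g_{k,c}\|$ has a positive limit by Lemma \ref{lem:cond} below. If $k\to\infty$, apply Proposition \ref{prop:large}.
\end{proof}

Thus the necessary condition $k=o(n)$ of \cite{df87,johnson} applies to every distribution on the surface, and whenever it holds the microcanonical measure can be beaten. The logarithmic gain does not survive in relative entropy.

\begin{proposition}\label{prop:kl}
Under Condition \ref{cond}, for large $n$ and $2\le k\le n/2$, both $D(h_k\|g_{k,c})$ and $\inf_P\max_{|A|=k}D(P_A\|g_{k,c})$ lie between constant multiples of $k^2/n^2$.
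\end{proposition}

The logarithm arises as follows. Conservation of energy forces a covariance of about $-\sigma^2/n$ between the energies of two particles. The microcanonical measure produces it by perturbing typical configurations. Less mass needs to be moved if one particle of the pair has high energy. Since the perturbation takes both signs, the Gibbs measure must have enough mass at that energy for some to be removed, and this is so up to about $c^{-1}\log n$.

The earlier rates that we know of concern particular measures. Zabell \cite{zabell} treats one coordinate of a conditioned sum. D\"umbgen, Samworth and Wellner \cite{dsw} improve the explicit bounds for the uniform distribution on a sphere, partly by adjusting its radius, and their bounds remain of order $k/n$. Johnston and Prochno \cite{jp} and Barthe and Wolff \cite{bw} treat uniform measures on Orlicz balls. In kinetic theory, measures on the sphere with nearly product marginals are built by conditioning \cite{cclv} or by rescaling \cite{ct}. Lunde \cite{lunde} uses a covariance of order $1/n$ to obtain lower bounds of order $k/n$ in a class of network models, when $k$ is at least of order $n^{2/3}$. The case $k=1$, which we exclude, belongs to the theory of complete mixability \cite{ww}.

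Two ideas in the proofs come from elsewhere. Repairing low-order correlations by mixing in a component of small weight is a device from the study of $k$-wise independent bits \cite{agm,oz}. Our test functions are based on the leave-one-out calculation of Stein's method \cite{stein}.

\section{Class of Energies Considered}\label{sec:class}

If $f'$ is continuous and positive on $(0,\infty)$, the density of $\mu$ is a multiple of $e^{-cy}/f'(f^{-1}(y))$. Hence Condition \ref{cond} holds if $(f')^q/f$ is bounded below by a positive constant near zero for some $q>1$, and $\log f'(x)=o(f(x))$ as $x\to\infty$. This covers $|x|^p$ for $p\ge1$ and $x^2+\epsilon x^4$. More generally, it covers each member of the class $\mathcal F$ of \cite{johnson} with $f'$ continuous and $\log f'=o(f)$.

From now on we assume Condition \ref{cond}, take $n$ large, and put
$$L=c^{-1}\log n.$$
Constants may depend on $\mu$. All moments of $\mu$ are finite, and $\ep(Y-y)_+=e^{-cy+o(y)}$. The inequalities $(\ep S^2)^{3/2}(\ep S^4)^{-1/2}\le\ep|S|\le(\ep S^2)^{1/2}$ show that $m_j$ lies between constant multiples of $\sqrt j$.

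It is enough to work with the energies. Let $\Sigma_n=\{\mathbf y\in[0,\infty)^n:\sum y_i=nt\}$. We write $\lambda^k$ for the $k$-fold product of a measure $\lambda$, and
$$z_i=y_i-t,\qquad S=z_1+\dots+z_k.$$

\begin{lemma}\label{lem:reduce}
$\Delta(n,k)$ is the infimum of $\|P_k-\mu^k\|$ over exchangeable probability measures $P$ on $\Sigma_n$. The same reduction holds for relative entropy.
\end{lemma}
\begin{proof}
By convexity, averaging over permutations does not increase the maximum over $A$. Applying $f$ to each coordinate does not increase either distance. Conversely, given $P$ on $\Sigma_n$, apply $f^{-1}$ to each coordinate and attach signs independently, according to the conditional law of the sign of $X$ given $f(X)$. This kernel takes $P$ to a measure on ${\mathcal S}_n(t)$ and $\mu^k$ to $g_{k,c}$, and again increases neither distance.
\end{proof}

We make no further use of the Gibbs form. In particular, Theorems \ref{thm:order} and \ref{thm:sharp} give the best rate of Kac chaos on the sphere, in total variation, towards any density for which $\ep X^2=1$ and the law of $X^2$ satisfies Condition \ref{cond} for some $c$.

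We need two ways to place a product measure on $\Sigma_n$. The first is conditioning, for which we use a uniform $L^2$ version of the local limit argument of \cite{df88}.

\begin{lemma}\label{lem:cond}
Let $\lambda\le2\mu$ be a probability measure with mean $t$, variance $\sigma_\lambda^2$ and third central moment $\beta_\lambda$, and suppose that $\|\lambda-\mu\|$ is at most a sufficiently small constant. Let $H(\lambda)$ be $\lambda^n$ conditioned on $\Sigma_n$. For large $n$ and $k\le n/2$ we have $H(\lambda)_k=\rho\,\lambda^k$, where, uniformly in $\lambda$,
$$\left\|\rho-1+\frac{S^2-k\sigma_\lambda^2-\beta_\lambda S/\sigma_\lambda^2}{2n\sigma_\lambda^2}\right\|_{L^2(\lambda^k)}\le C\left(\frac kn\right)^{3/2}.$$
\end{lemma}
\begin{proof}
The moments of $\lambda$ are uniformly bounded and $\sigma_\lambda$ is bounded away from zero. Let $\phi$ be the characteristic function of $y-t$ under $\lambda$. For some fixed $a>0$ and all $|\theta|\le a$,
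$$|\phi(\theta)|\le e^{-\sigma_\lambda^2\theta^2/4},\qquad|\phi(\theta)^j-e^{-j\sigma_\lambda^2\theta^2/2}|\le Cj|\theta|^3e^{-(j-1)\sigma_\lambda^2\theta^2/4}.$$
Since $\mu$ has a density and $\|\lambda-\mu\|$ is small, $\sup_{|\theta|\ge a}|\phi(\theta)|$ is bounded away from $1$. The Hausdorff--Young inequality bounds $\int|\phi|^{r/(r-1)}$. So for $n/2\le j\le n$ the centred sum of $j$ variables has a continuous density $w_j$, which is uniformly within $O(n^{-10})$ of
$$\tilde w_j(x)=\frac1{2\pi}\int_{-a}^ae^{-i\theta x}\phi(\theta)^j\,d\theta.$$
The bounds above give $\sup|\tilde w_j'''|=O(n^{-2})$ and
$$\tilde w_j(0)=(2\pi j\sigma_\lambda^2)^{-1/2}+O(n^{-1}),\qquad\tilde w_j''(0)=-(2\pi)^{-1/2}(j\sigma_\lambda^2)^{-3/2}+O(n^{-2}).$$
By Taylor's theorem there are numbers $a_0,a_1$ such that
$$\rho=\frac{w_{n-k}(-S)}{w_n(0)}=a_0+a_1S-\frac{S^2}{2n\sigma_\lambda^2}+{\mathcal E},\qquad|{\mathcal E}|\le C\left(\frac{1+S^2+|S|^3}{n^{3/2}}+\frac{kS^2}{n^2}\right).$$
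As $\ep S^6\le Ck^3$, the $L^2$ norm of $\mathcal E$ is $O((k/n)^{3/2})$.

Now $H(\lambda)$ is an exchangeable probability measure on $\Sigma_n$, so each coordinate has mean $t$. Thus $\rho-1$ is orthogonal to $1$ and $S$. Projecting the last display onto the orthogonal complement of these two functions proves the lemma.
\end{proof}

The measure $H(\mu)$ corresponds to $h$. For it $\|\rho-1\|_{L^2}\le Ck/n$, and so
\begin{equation}\label{eq:micro}
\|h_k-g_{k,c}\|\le Ck/n,\qquad D(h_k\|g_{k,c})\le\|\rho-1\|_{L^2}^2\le Ck^2/n^2\qquad(k\le n/2).
\end{equation}
The second method is much cruder, and is used only for components of small weight.

\begin{lemma}\label{lem:crude}
Let $\lambda$ be a probability measure on $[0,\infty)$ with mean $t_\lambda\le t$ and variance $\sigma_\lambda^2$, and let $1\le j<n$. There is an exchangeable probability measure $J(\lambda)$ on $\Sigma_n$ with
$$\|J(\lambda)_k-\lambda^k\|\le\frac{2kj}n+\frac{2n\sigma_\lambda^2}{\bigl(jt+(n-j)(t-t_\lambda)\bigr)^2}.$$
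\end{lemma}
\begin{proof}
Take $n-j$ independent variables with law $\lambda$ and condition their sum to be at most $nt$. By Chebyshev's inequality, the second term bounds the resulting change in their law. Share the remaining energy among $j$ further coordinates, and permute all $n$ at random. One of these $j$ lands among the first $k$ with probability at most $kj/n$.
\end{proof}

\section{Mixing and Projection of Ensembles}

Lemma \ref{lem:cond} shows that conditioning creates a negative correlation, while a mixture of product measures creates a positive one. We arrange for the two to cancel on typical configurations. With small probability we cool the bulk of the particles slightly and hand the released energy to particles near level $L$. On the complementary event we make a much smaller change in the opposite direction.

\begin{proposition}\label{prop:small}
Fix $0<\eta<1$. For large $n$ and all $2\le k\le L^2$,
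$$\Delta(n,k)\le(1+\eta)\frac{k\,m_{k-1}}{nL}+\frac{Ck^2}{nL^2}.$$
\end{proposition}
\begin{proof}
We write $\Ot$ for a bound valid up to a power of $\log n$. Error terms for measures are in total variation norm.

First we truncate $\mu$ without changing its mean. Fix $t_0<t$ with $\mu[0,t_0]>0$. By continuity there is $y_0\in[0,t_0]$ with
$$\int_0^{y_0}(t-y)\,d\mu=\int_{4L}^\infty(y-t)\,d\mu=n^{-4+o(1)},$$
and then $\mu[0,y_0]\le n^{-4+o(1)}$. Let $\mb$ be $\mu$ conditioned on $[y_0,4L]$. It has mean $t$ and satisfies $\mb\le(1+n^{-3})\mu$, so $\|\mb^k-\mu^k\|=\Ot(n^{-3})$. Within this proof, $\sigma^2$ and $\beta$ denote its second and third central moments.

Let $\tau$ be $\mb$ conditioned on $((1-\eta/3)L,L]$, and let $t+d$ be its mean. For large $n$, Condition \ref{cond} gives
\begin{equation}\label{eq:tau}
d\ge L/(1+\eta),\qquad\tau\le n^{1-\eta/4}\,\mb.
\end{equation}
With $z=y-t$, define the signed measures
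$$u=z\,\mb,\qquad u'=\frac{\sigma^2}d(\tau-\mb),\qquad v=u'-u,\qquad b=\left(z^2-\sigma^2-\frac{\beta z}{\sigma^2}\right)\mb.$$
All four have total mass zero and bounded norm, and $\|u'\|=O(1/L)$. Both $u$ and $u'$ have first moment $\sigma^2$, while $v$ and $b$ have first moment zero. Put $\delta=L^{-8}$ and $p=1/(n\sigma^2\delta^2)=\Ot(1/n)$, and set
$$\lambda_1=\mb+\delta v,\qquad\lambda_0=\mb+\frac1{1-p}\left(-p\delta v+\frac b{2n\sigma^2}+\frac{(k-1)v}{nd}\right).$$
Both have mass $1$ and mean $t$. The first is non-negative because $\delta(4L+\sigma^2/d)<1$. For the second, $\|\lambda_0-\mb\|=\Ot(1/n)$, and (\ref{eq:tau}) shows that its density with respect to $\mb$ is uniformly $1+\Ot(n^{-\eta/4})$. So $\lambda_0$ is a probability measure to which Lemma \ref{lem:cond} applies. Our measure is
$$P=(1-p)H(\lambda_0)+pJ(\lambda_1),$$
with $j=\lceil n^{3/4}\rceil$ in Lemma \ref{lem:crude}.

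To project $P$, we use the following notation. For signed measures $a,a'$, let $[a]$ be the sum over $i\le k$ of the product measures with $a$ in place $i$ and $\mb$ elsewhere. Let $[a,a']$ be the sum over ordered pairs $i\ne i'$ of those with $a$ in place $i$, $a'$ in place $i'$ and $\mb$ elsewhere. Then $\|[a]\|\le k\|a\|$ and $\|[a,a']\|\le k^2\|a\|\|a'\|$. If $k\|a\|\le1$, then
$$(\mb+a)^k=\mb^k+[a]+\tfrac12[a,a]+O(k^3\|a\|^3).$$
Also $(S^2-k\sigma^2-\beta S/\sigma^2)\mb^k=[u,u]+[b]$.

Since $\lambda_0$ and $\mb$ live on $[0,4L]$ and $k\le L^2$, replacing $\lambda_0$ by $\mb$ in the correction term of Lemma \ref{lem:cond} costs $\Ot(n^{-2})$. Hence the two lemmas give
\begin{align*}
H(\lambda_0)_k&=\mb^k+[\lambda_0-\mb]-\frac{[u,u]+[b]}{2n\sigma^2}+\Ot(n^{-3/2}),\\
J(\lambda_1)_k&=\mb^k+\delta[v]+\frac{\delta^2}2[v,v]+O(k^3\delta^3)+\Ot(n^{-1/4}).
\end{align*}
In the mixture, the terms in $p\delta[v]$ and $[b]$ cancel up to $\Ot(n^{-2})$. As $k^3\delta\le L^{-2}$,
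$$P_k-\mb^k=\frac{k-1}{nd}[v]+\frac{[v,v]-[u,u]}{2n\sigma^2}+O\left(\frac1{nL^2}\right).$$
Now $[v,v]-[u,u]=[u',u']-2[u',u]$, and $[u',u]=(\sigma^2/d)([\tau,u]-(k-1)[u])$. The terms in $[u]$ therefore cancel too, leaving
$$P_k-\mb^k=-\frac{[\tau,u]}{nd}+\frac{k-1}{nd}[u']+\frac{[u',u']}{2n\sigma^2}+O\left(\frac1{nL^2}\right).$$
The terms containing $u'$ have norm $O(k^2/(nL^2))$. Finally, grouping the terms of $[\tau,u]$ by the position of $\tau$ gives
$$\|[\tau,u]\|\le k\int|z_1+\dots+z_{k-1}|\,d\mb^{k-1}\le(1+n^{-3})^k\,k\,m_{k-1}.$$
The result follows from (\ref{eq:tau}) and Lemma \ref{lem:reduce}.
\end{proof}

For larger $k$, we give all the released energy to one particle, which a sample will usually miss.

\begin{proposition}\label{prop:large}
If $k\to\infty$ and $k=o(n)$, then (\ref{eq:df}) holds and $\limsup(n/k)\Delta(n,k)\le\kappa$. Moreover $\gamma/2\le\kappa<\gamma$.
\end{proposition}
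\begin{proof}
Put $T=S/(\sigma\sqrt k)$. For fixed $s>0$, let $\mu_s$ be the probability measure proportional to $e^{-sz/(\sigma\sqrt k)}\mu$. Expanding the cumulant generating function shows that $\mu_s$ has mean $t-(s+o(1))\sigma/\sqrt k$ and bounded variance, and that $\mu_s^k=e^{-sT-s^2/2+o(1)}\mu^k$. Lemma \ref{lem:crude} with $j=1$ gives $\|J(\mu_s)_k-\mu_s^k\|=O(k/n)$.

Given a finitely supported $\nu$, take
$$P=\left(1-\frac kn\|\nu\|\right)H(\mu)+\frac kn\int J(\mu_s)\,\nu(ds).$$
By Lemma \ref{lem:cond}, $(n/k)\|P_k-\mu^k\|=\int|F_\nu(T)|\,d\mu^k+o(1)$. Since $F_\nu(T)$ is bounded in $L^2(\mu^k)$, the Central Limit Theorem shows that this tends to $\ep|F_\nu(N)|$. This proves the upper bound, and $\nu=0$ gives (\ref{eq:df}).

As $F_\nu(N)$ has mean zero and $\pr(N-s\le1)\ge\pr(N\le1)$,
$$\ep|F_\nu(N)|\ge2\,\ep[F_\nu(N);N\le1]\ge\ep[1-N^2;N\le1]=\gamma/2.$$
If $\nu$ has mass $a$ at the point $1$, the right derivative of $\ep|F_\nu(N)|$ at $a=0$ is $2\pr(|N-1|<1)-2\pr(|N|<1)<0$. Hence $\kappa<\gamma$.
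\end{proof}

\section{A converse}

Let $P$ be any exchangeable probability measure on $\Sigma_n$, and put $\varepsilon=\|P_k-\mu^k\|$. We write $\ep_P$ and $\ep_\mu$ for expectations under $P$ and $\mu^k$. They differ by at most $(\varepsilon/2)\osc\Psi$ on a function $\Psi$ of $k$ coordinates, where $\osc\Psi=\sup\Psi-\inf\Psi$.

The constraint enters through one identity. Let $\xi_i=\xi(y_i)$ for a locally bounded function $\xi$. Take a bounded symmetric function of $k-1$ variables, and let $W_j$ be its value at $(y_i:i\le k,\ i\ne j)$. By exchangeability $\ep_P[\xi_iW_k]$ is the same for all $i\ge k$. Summing over these $i$ gives
\begin{equation}\label{eq:identity}
\ep_P\sum_{j=1}^k\xi_jW_j=\frac k{n-k+1}\,\ep_P\left[\left(\sum_{i=1}^n\xi_i-\sum_{i=1}^{k-1}\xi_i\right)W_k\right].
\end{equation}
We shall choose the $W_j$ so that the sum on the left is of size $\sqrt k$, apart from the contribution of at most one particle.

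\begin{proposition}\label{prop:lower}
For each $0<\eta<1/2$ there is a constant $B$ such that, for large $n$ and all $2\le k\le n$,
$$\Delta(n,k)\ge\frac{(1-2\eta)\,k\,m_{k-1}}{n\bigl((1+\eta)L+3B\sqrt k\bigr)}.$$
\end{proposition}
\begin{proof}
Write $Q=\sum_{i\le k}z_i^2$, $S^{(j)}=S-z_j$ and $Q^{(j)}=Q-z_j^2$. For $K\ge2$, choose $\chi:\re\times[0,\infty)\to[0,1]$ which is $K$-Lipschitz in each variable, vanishes outside $[0,K]^2$ and equals $1$ on $[1/K,K-1]\times[0,K-1]$. Put
$$W_j=\chi\left(S^{(j)}/\sqrt k,\ Q^{(j)}/k\right),\qquad\Psi=\sum_{j=1}^kz_jW_j.$$
Then $0\le S^{(k)}W_k\le K\sqrt k$. Under $\mu^k$, the event that $S^{(k)}>(K-1)\sqrt k$ or $Q^{(k)}>(K-1)k$ has probability at most $2\sigma^2/(K-1)$. By Cauchy--Schwarz,
$$\ep_\mu[S^{(k)}W_k]\ge\frac{m_{k-1}}2-\sqrt k\left(\frac1K+\sigma^2\sqrt{\frac2{K-1}}\right).$$
Fix $K$ so large that this is at least $(1-\eta)m_{k-1}/2$ for every $k\ge2$. Independence gives $\ep_\mu\Psi=0$. On the other hand $\sum_{i\le n}z_i=0$ on $\Sigma_n$, so (\ref{eq:identity}) gives
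\begin{equation}\label{eq:gap}
-\ep_P\Psi\ge\frac kn\,\ep_P[S^{(k)}W_k]\ge\frac k{2n}\left((1-\eta)m_{k-1}-\varepsilon K\sqrt k\right).
\end{equation}

We claim that, with $B=6K^3+t$,
\begin{equation}\label{eq:range}
-B\sqrt k\le\Psi\le B\sqrt k+\max_{j\le k}y_j\qquad\mbox{on }[0,\infty)^k.
\end{equation}
If $Q\le2Kk$, put $W_0=\chi(S/\sqrt k,Q/k)$. Then $|SW_0|\le K\sqrt k$ and
$$|\Psi-SW_0|\le K\sum_j|z_j|\left(\frac{|z_j|}{\sqrt k}+\frac{z_j^2}k\right)\le K\left(\frac Q{\sqrt k}+\frac{Q^{3/2}}k\right)\le5K^3\sqrt k.$$
If $Q>2Kk$, at most one $W_j$ is non-zero, because $Q^{(i)}+Q^{(j)}\ge Q$ for $i\ne j$. In that case $-t\le\Psi\le\max y_j$, since energies are non-negative. This proves (\ref{eq:range}).

Let $M=(1+\eta)L$ and $\Psi'=\min(\Psi,B\sqrt k+M)$. Then $\ep_P\Psi'\le\ep_P\Psi$, and (\ref{eq:range}) gives $\ep_\mu\Psi'\ge-k\,\ep(Y-M)_+$ and $\osc\Psi'\le M+2B\sqrt k$. Combining these with (\ref{eq:gap}), and using $K\le B$,
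$$\varepsilon\left(M+3B\sqrt k\right)\ge\frac kn\Bigl((1-\eta)m_{k-1}-2n\,\ep(Y-M)_+\Bigr).$$
Since $n\,\ep(Y-M)_+=n^{-\eta+o(1)}$, the result follows.
\end{proof}

\begin{proof}{\bf of Theorem \ref{thm:order} and of Theorem \ref{thm:sharp}, part 1}
Recall that $m_{k-1}$ is of order $\sqrt k$. Proposition \ref{prop:lower} gives the lower bound of Theorem \ref{thm:order}. The upper bound follows from Proposition \ref{prop:small} for $k\le L^2$, from (\ref{eq:micro}) for $L^2<k\le n/2$, and from $\Delta\le2$ otherwise. If $k=o(L^2)$, the terms $Ck^2/(nL^2)$ and $3B\sqrt k$ in the two propositions are negligible, and we let $\eta\to0$.
\end{proof}

\begin{proof}{\bf of Proposition \ref{prop:kl}}
By (\ref{eq:micro}) and Lemma \ref{lem:reduce}, it is enough to bound $D(P_k\|\mu^k)$ from below. Take $\eta=1/4$ above and put $U=\Psi/\sqrt k$. By (\ref{eq:gap}) there is a constant $a>0$ such that either $\varepsilon\ge a$ or $-\ep_PU\ge ak/n$. In the first case Pinsker's inequality suffices.

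For the second case, (\ref{eq:range}) gives $U\ge-B$ and $\ep_\mu U^2\le2B^2+2\ep Y^2$. As $\ep_\mu U=0$, we have $\ep_\mu e^{-\theta U}\le1+C\theta^2$ for $0\le\theta\le1$. The variational formula for relative entropy gives
$$D(P_k\|\mu^k)\ge-\theta\,\ep_PU-\log\ep_\mu e^{-\theta U}\ge a\theta k/n-C\theta^2,$$
and we take $\theta$ to be a small multiple of $k/n$.
\end{proof}

\section{A sharp converse for many coordinates}

It remains to show that, for $\log^2n\ll k\ll n$, nothing improves on the mixtures of Proposition \ref{prop:large}. Given the unordered values $y_1,\dots,y_n$, which we call the urn, the first $k$ coordinates are a sample without replacement. We use the following case of the theorem of Erd\H os and R\'enyi \cite{er} (see also \cite{hajek}). Suppose that $k\to\infty$, that $k\le n/2$, and that the largest deviation of an urn value from the urn mean is $o(\sqrt k)$ times the urn's standard deviation. Then the standardised sum of a sample of size $k$ converges in law to $N$.

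\begin{proof}{\bf of Theorem \ref{thm:sharp}, part 2}
Suppose that along a subsequence there are exchangeable measures $P$ with $n\varepsilon/k\to\ell<\infty$. By Proposition \ref{prop:large}, we need only show that $\ell\ge\kappa$.

Rescaling the energy, we may take $\sigma=1$. Choose $M=M(n)$ with $M/L\to\infty$ and $M/\sqrt k\to0$, and let $\xi_i=\min(y_i,M)-t$. For large $n$ we have $|\xi_i|\le M\le\sqrt k$ and $|\ep_\mu\xi_1|\le n^{-3}$. Define
$$s=-\frac{\sqrt k}n\sum_{i=1}^n\xi_i,\qquad V=\frac1n\sum_{i=1}^n\xi_i^2,\qquad T=\frac1{\sqrt k}\sum_{i=1}^k\xi_i,\qquad U=\frac1k\sum_{i=1}^k\xi_i^2,$$
and let $T',U'$ be $T,U$ with the term $i=k$ omitted. The constraint implies that $s\ge0$. Conditionally on the urn,
\begin{equation}\label{eq:urn}
\begin{array}{l}
T'\mbox{ has mean }-(1-1/k)s\mbox{ and variance at most }V,\\[2pt]
U'\mbox{ has mean }(1-1/k)V\mbox{ and variance at most }M^2V/k.
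\end{array}
\end{equation}
For a fixed bounded function $W(x,v)$, put
$$W_j=W\left(T-\xi_j/\sqrt k,\ U-\xi_j^2/k\right),\qquad\Psi=\frac1{\sqrt k}\sum_{j=1}^k\xi_jW_j.$$
Then $\ep_\mu\Psi=O(n^{-2})$, so (\ref{eq:identity}) gives
\begin{equation}\label{eq:test}
\ep_P[T'W(T',U')]+\frac nk\,\ep_P[sW(T',U')]\le\frac{n\varepsilon}{2k}\osc\Psi+o(1).
\end{equation}

\emph{Step 1: a limiting measure for the urns.} Take $W=(1+x^2+v)^{-1/2}$. Both its partial derivatives are at most $1/(1+v)$ in modulus, so
$$|W_j-W(T,U)|\le\frac{2|\xi_j|}{\sqrt k\max(1,U)}.$$
Since $|xW|\le1$, it follows that $|\Psi|\le3$. By (\ref{eq:urn}) and Jensen's inequality, the conditional mean of $W(T',U')$ is at least $(1+s^2+2V)^{-1/2}$. Let $\Lambda_n$ be the law of $(s,V)$ under $P$, weighted by the factor $ns/k$. Then (\ref{eq:test}) shows that
\begin{equation}\label{eq:tight}
\int\frac{d\Lambda_n}{1+s+\sqrt V}\le C.
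\end{equation}
Along a further subsequence, $\Lambda_n$ converges vaguely on $[0,\infty)^2$ to a measure $\Lambda$ satisfying the same bound.

\emph{Step 2: passage to the limit.} Now take $W(x,v)=\omega(x)\chi(v)$. Here $\omega$ is smooth and supported in some interval $[-K,K]$. The function $\chi$ is smooth and supported in $[1-\eta,1+\eta]$, where $\eta<1/2$, with $0\le\chi\le1$ and $\chi(1)=1$. Put $\psi(x)=\omega'(x)-x\omega(x)$.

All the $W_j$ vanish if $U>3$. Otherwise $k^{-3/2}\sum_{j\le k}|\xi_j|^3\le3M/\sqrt k$. So Taylor's theorem gives, uniformly,
$$\Psi=\chi(U)\bigl(T\omega(T)-U\omega'(T)\bigr)+O(M/\sqrt k).$$
Since $\psi$ takes the value zero, it follows that
$$\osc\Psi\le\osc\psi+2\eta\sup|\omega'|+o(1).$$
As $\varepsilon\to0$, the Central Limit Theorem and the law of large numbers under $\mu^k$ show that the first term of (\ref{eq:test}) tends to $\ep[N\omega(N)]$. For the second, we claim that
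\begin{equation}\label{eq:claim}
\frac nk\,\ep_P[sW(T',U')]\to\int\widehat W\,d\Lambda,\qquad\widehat W(s,V)=\chi(V)\,\ep\,\omega(\sqrt VN-s).
\end{equation}

Consider any sequence of urns whose parameters converge to a finite limit $(s,V)$. Then $(T',U')$ converges in law to $(\sqrt VN-s,V)$. This follows from (\ref{eq:urn}) if $V=0$. Otherwise it follows from (\ref{eq:urn}) and the Erd\H os--R\'enyi theorem, because $M/\sqrt k\to0$, $k/n\to0$ and the urn variance tends to $V$. So the conditional mean of $W(T',U')$ is $\widehat W(s,V)+o(1)$, uniformly over urns with $(s,V)$ in a compact set.

To control the other urns, let $q$ be the conditional probability that $W(T',U')\ne0$. By (\ref{eq:urn}) and Chebyshev's inequality,
$$q\le\frac{16V}{s^2}\quad\mbox{if }s\ge4K,\qquad q\le\frac{16M^2}{kV}\quad\mbox{if }V\ge8.$$
When both apply, their geometric mean gives $q\le16M/(s\sqrt k)$. Hence for $R\ge\max(1,4K)$ and $(s,V)\notin[0,R]\times[0,8]$,
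$$(1+s+\sqrt V)\,q\le C\left(1/R+M/\sqrt k\right).$$
By (\ref{eq:tight}), such urns contribute at most $C/R+o(1)$ in absolute value to the left side of (\ref{eq:claim}). Insert a continuous compactly supported cutoff equal to $1$ on $[0,R]\times[0,8]$, let $n\to\infty$, and then let $R\to\infty$. As $\widehat W$ is continuous and $|\widehat W|\le C/(1+s+\sqrt V)$, this proves (\ref{eq:claim}).

The last bound on $\widehat W$ is uniform in $\eta$, so we may let $\eta\to0$ by dominated convergence. With $\Lambda^1(ds)=\Lambda(ds\times\{1\})$, inequality (\ref{eq:test}) becomes
\begin{equation}\label{eq:limit}
\ep[N\omega(N)]+\int\ep\,\omega(N-s)\,\Lambda^1(ds)\le\frac\ell2\osc\psi.
\end{equation}

\emph{Step 3: identification of the constant.} Let $G_s(x)=(e^{-sx-s^2/2}-1)/s$ for $s>0$, and $G_0(x)=-x$. The map $s\mapsto G_s(N)$ is continuous into $L^1$, and $\ep|G_s(N)|\le\min(1,2/s)$. By (\ref{eq:tight}), the integral in
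$$F=\frac{1-N^2}2+\int G_s(N)\,\Lambda^1(ds)$$
converges in $L^1$. Approximating it by finite sums over points $s>0$ shows that $F$ is an $L^1$ limit of variables $F_\nu(N)$. Therefore $\ep F=0$ and $\ep|F|\ge\kappa$.

Gaussian integration by parts gives
$$\ep\left[\psi(N)\frac{1-N^2}2\right]=\ep[N\omega(N)],\qquad\ep[\psi(N)G_s(N)]=\ep\,\omega(N-s).$$
So (\ref{eq:limit}) says that $\ep[\psi(N)F]\le(\ell/2)\osc\psi$. This holds for every smooth compactly supported $\psi$ with $\ep\psi(N)=0$, since each arises from the compactly supported function $\omega(x)=e^{x^2/2}\int_{-\infty}^x\psi(y)e^{-y^2/2}\,dy$.

Finally, $\sgn F-\ep\sgn F$ is a function of $N$ with values in an interval of length $2$ containing zero. Approximate it in probability by smooth compactly supported functions with values in the same interval. Subtract vanishing multiples of a fixed bump function to make their means zero. In the limit we obtain $\ep|F|\le\ell$, and hence $\kappa\le\ell$.
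\end{proof}

\end{document}
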